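\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\A}{\mathcal A}
\newcommand{\T}{\mathcal T}
\newcommand{\G}{\mathbb G}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\Hh}{\mathfrak H}
\DeclarePairedDelimiterXPP{\E}[1]{\mathbb E}{\lbrace}{\rbrace}{}{#1}
\newcommand{\Pp}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\zero}{\mathbf 0}
\newcommand{\eqd}{\stackrel{\mathrm d}{=}}
\DeclareMathOperator{\Var}{Var}

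\title[Root spectral tail fields on trees]
{Branch-stationary max-stable fields with a given root spectral tail field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let \(\T=\A^*\) be the rooted tree over a finite or countable alphabet.
We characterise, by a time-change inequality, the random fields that occur
as the root spectral tail field of a branch-stationary max-stable field on
\(\T\), and we give a necessary and sufficient condition for the root field
to determine the law. This completes the characterisation of Hashorva and
Novikov, whose root-field criterion needs a representer that is positive at
the root. We also extend every branch-stationary max-stable field to a
stationary one on the free group. Finally, for lognormal representers of
branch-stationary fields, we show that the zero--one law for summability
fails on every tree with at least two letters, including the binary tree.
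\end{abstract}

\maketitle

\section{Introduction}

Fix \(\alpha>0\) and a non-empty, at most countable alphabet \(\A\). The
finite words over \(\A\) form a tree \(\T=\A^*\), rooted at the empty word
\(\varnothing\). A \emph{representer} is a non-negative random field
\(Z=(Z_v)_{v\in\T}\), almost surely not identically zero, with
\(\E{Z_v^\alpha}=1\) for all \(v\). It defines a max-stable field \(\eta\) by
\begin{equation}
  \Pp\{\eta_v\leq x_v,\ v\in K\}
  =\exp\left\{-\E*{\max_{v\in K}\frac{Z_v^\alpha}{x_v^\alpha}}\right\},
  \qquad K\subset\T\text{ finite},\quad x_v>0.
  \label{eq:fdd}
\end{equation}
All max-stable fields in this paper have unit \(\alpha\)-Fr\'echet margins,
and every such field has a representer \cite{deHaan}.

Let \(\F=[0,\infty)^\T\), and let \(\Hh\) be the set of measurable maps
\(\F\to[0,\infty]\). The \emph{local spectral tail field} \(\Theta^{[u]}\)
at \(u\in\T\) has the law
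\[
  \E{H(\Theta^{[u]})}=\E{Z_u^\alpha H(Z/Z_u)},\qquad H\in\Hh.
\]
Here and below, a tilted integrand is zero wherever the tilting coordinate
vanishes. We call \(\Theta=\Theta^{[\varnothing]}\) the \emph{root field}.

Put \(B^uf=(f_{uv})_{v\in\T}\). Following Hashorva and Novikov \cite{HN},
we say that \(\eta\) is \emph{branch-stationary}, and that \(Z\) is
\emph{branch-BR stationary}, if \(B^u\eta\eqd\eta\) for all \(u\in\T\).
Their main characterisation \cite[Proposition~2.2]{HN} shows that this is
equivalent to invariance of the tail measure, and also to
\begin{equation}
  B^u\Theta^{[uv]}\eqd\Theta^{[v]},\qquad u,v\in\T.
  \label{eq:family}
\end{equation}
This condition involves infinitely many fields. Under the hypothesis
\begin{equation}
  \Pp\{Z_\varnothing>0\}=1,
  \label{eq:positive}
\end{equation}
the root field determines all of them, and \cite[Corollary~2.3]{HN} reduces
\eqref{eq:family} to
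\begin{equation}
  \E{\Theta_u^\alpha H(B^u\Theta/\Theta_u)}=\E{H(\Theta)},
  \qquad u\in\T,\quad H\in\Hh.
  \label{eq:HN}
\end{equation}
Both \eqref{eq:positive} and \eqref{eq:HN} already fail for a field with
independent coordinates.

On \(\mathbb Z\), no hypothesis like \eqref{eq:positive} is needed. Spectral
tail processes obey the time-change formula of Basrak and Segers \cite{BS},
and this formula characterises them \cite{Janssen,PS,DHS}; see \cite{Last}
for a treatment on abelian groups. The formula uses the past of the process,
which the root of \(\T\) does not have. Our first question is what replaces
it.

\medskip
\noindent\textbf{Q1.}
\emph{Which random fields are root fields of branch-stationary max-stable
fields?}
\medskip

For time series, the forward part of the spectral tail process determines
the backward part \cite{BS}; see \cite{JS} for the Markov case. Without
stationarity, the change-of-root formula recovers \(\Theta^{[v]}\) from
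\(\Theta\) when \(\E{\Theta_v^\alpha}=1\) \cite{Segers,BHS}. On a branching
tree the root field may lose information even under stationarity. For
instance, with independent unit \(\alpha\)-Fr\'echet variables, the fields
\(\eta_v=\xi_v\) and \(\eta_v=\xi_{|v|}\) have the same root field. The
second half of Question~Q3 of \cite{HN} asks when a single field suffices.

\medskip
\noindent\textbf{Q2.}
\emph{Exactly when does the root field determine all the local spectral tail
fields? When it does not, is there another single field that does?}
\medskip

Theorem~\ref{thm:main} answers Q1 and the first part of Q2, with no
positivity or summability assumption. The root fields are those satisfying a
time-change \emph{inequality}. If \(|\A|\geq2\), the root field determines
the law if and only if a functional of \(\Theta\), given in \eqref{eq:L},
equals one at every vertex. This condition is strictly weaker than
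\eqref{eq:positive}. When it fails, the compatible tail measures form an
infinite-dimensional convex set, and we compute its least dependent member.
The main step is to construct a least subinvariant measure, for which we
adapt the value iteration of positive dynamic programming \cite{Blackwell}.

Theorem~\ref{thm:group} answers the second part of Q2: a single spectral
tail field on the free group over \(\A\) always suffices. The closest earlier
result is that of Brice\~no, Bustos-Gajardo and Donoso-Echenique \cite{BBD},
who obtain invertible extensions of probability-preserving actions of
finitely generated free monoids. Here the extension must also be max-stable.

By \cite[Lemma~3.2]{HN}, if \(\alpha=1\) and \(\A\) is infinite, a lognormal
branch-BR representer can be summable with any prescribed probability. In
that construction divergence occurs within the first generation, which is
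impossible for a finite alphabet.

\medskip
\noindent\textbf{Q3.}
\emph{Does summability of lognormal branch-BR representers obey a zero--one
law when \(\A\) is finite?}
\medskip

Theorem~\ref{thm:zeroone} shows that it does if and only if \(|\A|=1\). The
one-letter case is essentially the dichotomy of Danilenko and Lema\'nczyk
\cite{DL} for nonsingular Gaussian transformations. The new part is the
failure for \(2\leq|\A|<\infty\).

Section~\ref{sec:root} states the characterisation of root fields and
illustrates it by examples. Section~\ref{sec:group} treats the free-group
extension and summability. All proofs are given in
Section~\ref{sec:proofs}.

\section{Characterisation and examples of root spectral tail fields}
\label{sec:root}

Write \(\F^\circ=\F\setminus\{\zero\}\). A random element \(X\) of \(\F\)
defines the measure
\[
  \nu_X(A)=\int_0^\infty\Pp\{rX\in A\}\,\alpha r^{-\alpha-1}\dd r,
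  \qquad A\in\mathcal B(\F^\circ),
\]
and \(\nu_Z\) is the \emph{tail measure} of \(\eta\). For a map
\(T:\F\to\F\) and a measure \(\mu\) on \(\F^\circ\), the symbol \(T_*\mu\)
always denotes the image measure \emph{restricted to} \(\F^\circ\).

We take the following facts from \cite[Proposition~2.2 and its proof]{HN}.
The law of \(\eta\) and \(\nu_Z\) determine each other. The restriction of
\(\nu_Z\) to \(\{f_u>0\}\) is \(\nu_{\Theta^{[u]}}\), and it determines the
law of \(\Theta^{[u]}\). The field \(\eta\) is branch-stationary if and only
if \(B^a_*\nu_Z=\nu_Z\) for every \(a\in\A\).

Now let \(\Theta\) be an arbitrary random element of \(\F\) with
\(\Theta_\varnothing=1\). A \emph{completion} of \(\Theta\) is the tail
measure of a branch-stationary max-stable field whose root field has the law
of \(\Theta\). Thus Q1 asks when a completion exists, and the first part of
Q2 asks when it is unique.

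A \emph{guess} is a measurable map \(\psi:\F\to\A\) with
\(\psi(cf)=\psi(f)\) for all \(c>0\). A \emph{rule} is a sequence
\(\phi=(\phi_k)_{k\geq0}\) of guesses. For \(f\in\F\), let \(M_\phi(f)\) be
the set of non-empty words \(u=a_1\cdots a_n\) such that
\begin{equation}
  f_{a_1\cdots a_j}=0\quad(1\leq j<n),
  \qquad
  \phi_{n-j}(B^{a_1\cdots a_j}f)=a_j\quad(1\leq j\leq n).
  \label{eq:M}
\end{equation}
One may think of an observer who climbs from \(u\) to the root. Before each
step the observer guesses the label of the next edge, using only the field
in the subtree below. Then \(u\in M_\phi(f)\) means that all guesses are
right and that \(f\) vanishes strictly between \(u\) and the root.

Let \(e_v\in\F\) be the indicator of \(\{v\}\). Let \(I_uf\) be the field
with \((I_uf)_{uv}=f_v\) that vanishes outside \(u\T\). For finitely
supported \(x\in\F\), put
\[
  F_x(f)=\max_{v\in\T}x_vf_v^\alpha,
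  \qquad
  \ell_\nu(x)=\nu\{F_x>1\}.
\]
Then \(\ell_{\nu_Z}(x)=\E{F_x(Z)}\) is the stable tail dependence function of
\(\eta\). Finally, define from \(\Theta\) alone
\begin{equation}
  L(x)=\E{F_x(\Theta)}
  +\sup_\phi\,
  \E*{\sum_{u\in M_\phi(\Theta):\ \Theta_u=0}F_x(B^u\Theta)},
  \label{eq:L}
\end{equation}
where the supremum is over all rules.

\begin{theorem}
\label{thm:main}
A random element \(\Theta\) of \(\F\) with \(\Theta_\varnothing=1\) is the
root field of a branch-stationary max-stable field if and only if
\begin{equation}
  \E*{\sum_{u\in M_\phi(\Theta):\ \Theta_u>0}
  \Theta_u^\alpha H\left(\frac{B^u\Theta}{\Theta_u}\right)}
  \leq\E{H(\Theta)}
  \label{eq:main}
\end{equation}
for every rule \(\phi\) and every \(H\in\Hh\). In that case the following
hold.
\begin{enumerate}[(i)]
\item For finitely supported \(x\in\F\) and \(a\in\A\), we have
\(L(I_ax)\leq L(x)<\infty\). Every completion \(\nu\) satisfies
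\begin{equation}
  L(x)\leq\ell_\nu(x)\leq
  L(x)+\sum_{u\in\T}\sum_{a\in\A}
  \bigl\{L(B^{ua}x)-L(I_aB^{ua}x)\bigr\},
  \label{eq:bounds}
\end{equation}
and one completion attains the upper bound for all \(x\) simultaneously.
\item If \(|\A|=1\), the completion is unique.
\item If \(|\A|\geq2\), the completion is unique if and only if
\begin{equation}
  L(e_v)=1,\qquad v\in\T,
  \label{eq:unique}
\end{equation}
and then its stable tail dependence function is \(L\). If
\eqref{eq:unique} fails, the completions form an infinite-dimensional convex
set.
\end{enumerate}
\end{theorem}

Only finitely many terms in \eqref{eq:bounds} are non-zero. Part (ii) is the
time-series fact from \cite{BS} recalled above; it comes out of the same
proof. The rules are no longer needed when zeros of \(\Theta\) are inherited
by descendants.

\begin{corollary}
\label{cor:hereditary}
Suppose that \(\Theta_\varnothing=1\) and
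\begin{equation}
  \Pp\{\Theta_u=0,\ \Theta_{uv}>0\}=0,\qquad u,v\in\T.
  \label{eq:hereditary}
\end{equation}
Then \(L(x)=\E{F_x(\Theta)}\), and \(\Theta\) has a completion if and only if
\begin{equation}
  \E{\Theta_a^\alpha H(B^a\Theta/\Theta_a)}\leq\E{H(\Theta)},
  \qquad a\in\A,\quad H\in\Hh.
  \label{eq:onestep}
\end{equation}
If \eqref{eq:onestep} holds and \(|\A|\geq2\), the completion is unique if
and only if \(\E{\Theta_a^\alpha}=1\) for every \(a\in\A\).
\end{corollary}

\begin{remark}
The root fields covered by \cite[Corollary~2.3]{HN} satisfy
\eqref{eq:hereditary}, and they satisfy \eqref{eq:onestep} with equality.
The max-autoregressive field of \cite[Example~2.8]{HN}, with coefficients
\(c_a\in[0,1]\), has the root field
\(\Theta_{a_1\cdots a_n}=c_{a_1}\cdots c_{a_n}\). For \(|\A|\geq2\), it is
therefore determined by its root field only when every \(c_a\) equals one.
Similarly, for \(|\A|\geq2\), a root field that vanishes beyond a fixed
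generation never determines the law, since \(L(e_v)=0\) for long words
\(v\).
\end{remark}

The first example shows that the guesses in \eqref{eq:main} must be allowed
to depend on the field.

\begin{example}
Let \(\A=\{a,b\}\), and let \(\Theta\) take each of the values
\[
  e_\varnothing,\qquad e_\varnothing+e_{aa},\qquad
  e_\varnothing+e_{ba}+e_{bb}
\]
with probability \(1/3\). A rule made of constant guesses admits only one
word of length two. The left side of \eqref{eq:main} is then at most
\(H(e_\varnothing)/3\), and the inequality holds.

Now take \(\phi_0\equiv a\), and let \(\phi_1(f)=b\) if \(f_b>0\) and
\(\phi_1(f)=a\) otherwise. This rule admits \(aa\) for the second value of
\(\Theta\) and \(ba\) for the third. With \(H=\one_{\{e_\varnothing\}}\), the
two sides of \eqref{eq:main} are \(2/3\) and \(1/3\). Hence \(\Theta\) has no
completion.
\end{example}

The second example shows that \eqref{eq:unique} is strictly weaker than
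\eqref{eq:positive}.

\begin{example}
Let \(a\neq b\) be letters and put \(K=\{\varnothing\}\cup b\T\). Choose
\(c_w>0\), \(w\in K\), with \(\sum_wc_w^\alpha=1\). For independent unit
\(\alpha\)-Fr\'echet variables \((\xi_t)_{t\in\T}\), the field
\[
  \eta_v=\sup_{w\in K}c_w\xi_{vw},\qquad v\in\T,
\]
is max-stable and branch-stationary. Since \(\eta_\varnothing\) and
\(B^a\eta\) use disjoint sets of innovations, \(\Theta\) vanishes on the
whole subtree \(a\T\), and \eqref{eq:positive} fails. On the other hand,
each innovation entering \(\eta_{bv}\) also enters \(\eta_\varnothing\), so
\(\E{\Theta_{bv}^\alpha}=1\). Theorem~\ref{thm:main}(i) gives
\[
  1\geq L(e_v)\geq L(e_{bv})\geq\E{\Theta_{bv}^\alpha}=1.
\]
Thus \(\Theta\) determines the law of \(\eta\).
\end{example}

\section{Free-group extensions and summability}
\label{sec:group}

Let \(\G\) be the free group over \(\A\), with identity \(\varnothing\), and
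view \(\T\) as its set of positive words. The cluster models of
\cite[Section~3]{HN} are restrictions of stationary max-stable fields on
\(\G\). The next result shows that every branch-stationary max-stable field
is such a restriction.

\begin{theorem}
\label{thm:group}
For a max-stable field \(\eta\) on \(\T\), the following are equivalent:
\begin{enumerate}[(i)]
\item \(\eta\) is branch-stationary;
\item there is a max-stable field \(\widetilde\eta\) on \(\G\) such that
\((\widetilde\eta_v)_{v\in\T}\eqd\eta\) and
\((\widetilde\eta_{hg})_{g\in\G}\eqd\widetilde\eta\) for all \(h\in\G\);
\item there is a non-negative random field \(\Xi\) on \(\G\) such that
\begin{equation}
  \Theta^{[u]}\eqd(\Xi_{u^{-1}v})_{v\in\T},\qquad u\in\T.
  \label{eq:Xi}
\end{equation}
\end{enumerate}
One can choose \(\widetilde\eta\) and \(\Xi\) so that \(\Xi\) is the spectral
tail field of \(\widetilde\eta\) at the identity.
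\end{theorem}

For the rest of this section let \(\alpha=1\). A \emph{lognormal
representer} has the form
\begin{equation}
  Z_v=\exp\{W_v-\Var(W_v)/2\},\qquad v\in\T,
  \label{eq:lognormal}
\end{equation}
where \(W\) is a centred Gaussian field. By \cite[Lemma~2.4]{HN}, it is
branch-BR stationary if and only if the variogram
\(\Gamma(v,w)=\Var(W_v-W_w)\) satisfies \(\Gamma(uv,uw)=\Gamma(v,w)\) for all
\(u,v,w\in\T\). Put \(S^+(Z)=\sum_{v\in\T}Z_v\).

\begin{theorem}
\label{thm:zeroone}
Let \(\alpha=1\).
\begin{enumerate}[(i)]
\item If \(|\A|=1\), every lognormal branch-BR representer satisfies
\(\Pp\{S^+(Z)<\infty\}\in\{0,1\}\).
\item If \(|\A|\geq2\), then for every \(p\in(0,1)\) some lognormal
branch-BR representer on \(\A^*\) satisfies \(\Pp\{S^+(Z)<\infty\}=p\).
\end{enumerate}
\end{theorem}

\begin{remark}
Danilenko and Lema\'nczyk \cite{DL} prove that a nonsingular Gaussian
transformation whose linear part fixes no non-zero vector is either
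conservative or totally dissipative. Part (i) is a one-sided form of this
dichotomy, and we include a short proof for completeness. For infinite
\(\A\), part (ii) is \cite[Lemma~3.2]{HN}. As in that lemma, a single
Gaussian variable will supply the threshold for convergence. To produce a
threshold with finitely many letters, we encode words as integer polynomials
and count those of small norm.
\end{remark}

\section{Proofs}
\label{sec:proofs}

We begin with some standard facts on homogeneous measures. Let
\(\Hh_\alpha\) consist of the \(F\in\Hh\) with \(F(\zero)=0\) and
\(F(cf)=c^\alpha F(f)\) for \(c>0\). Radial integration gives
\(\nu_X\{F>1\}=\E{F(X)}\) for \(F\in\Hh_\alpha\).

Let \(\M\) be the cone of measures \(\mu\) on \(\F^\circ\) such that
\(\mu(cA)=c^{-\alpha}\mu(A)\) for \(c>0\), and \(\mu\{f_v>1\}<\infty\) for
every \(v\). Its members are \(\sigma\)-finite. It is stable under each
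\(B^a_*\), and it contains \(\mu-\mu'\) whenever \(\mu,\mu'\in\M\) and
\(\mu'\leq\mu\).

Enumerate \(\T\), let \(\rho(f)\) be the value of the first non-zero
coordinate of \(f\in\F^\circ\), and put \(\mathbb S=\{\rho=1\}\). For
\(\mu\in\M\), the angular measure
\[
  \sigma_\mu(C)=\mu\{f:\rho(f)>1,\ f/\rho(f)\in C\}
\]
is \(\sigma\)-finite on \(\mathbb S\). By homogeneity, \(\mu\) is the image
of \(\alpha r^{-\alpha-1}\dd r\otimes\sigma_\mu\) under
\((r,s)\mapsto rs\). In particular,
\begin{equation}
  \mu\{F>1\}=\int_{\mathbb S}F\,\dd\sigma_\mu,\qquad F\in\Hh_\alpha.
  \label{eq:polar}
\end{equation}

Let \(\Pi_+\) and \(\Pi_0\) restrict a measure on \(\F^\circ\) to
\(\{f_\varnothing>0\}\) and \(\{f_\varnothing=0\}\), respectively. The
completions of \(\Theta\) are exactly the \((-\alpha)\)-homogeneous measures
\(\nu\) on \(\F^\circ\) with
\begin{equation}
  \Pi_+\nu=\nu_\Theta,\qquad B^a_*\nu=\nu,\quad a\in\A.
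  \label{eq:completion}
\end{equation}
Necessity was recalled in Section~\ref{sec:root}. Conversely,
\eqref{eq:completion} gives \(\nu\{f_v>1\}=\nu\{f_\varnothing>1\}=1\), so
\(\nu\in\M\). Choose \(q>0\) with \(\int q\,\dd\sigma_\nu=1\), and let \(X\)
have the law \(q\sigma_\nu\). Then \(Z=q(X)^{-1/\alpha}X\) is a representer
with \(\nu_Z=\nu\). By \eqref{eq:completion}, it is branch-BR stationary with
root field \(\Theta\).

For a guess \(\psi\) and a measure \(\mu\) on \(\F^\circ\), put
\[
  T_\psi\mu=\sum_{a\in\A}\one_{\{\psi=a\}}\,B^a_*\mu.
\]
If \(\mu\in\M\) and \(\A'\subset\A\) is finite and non-empty, then there is a
guess \(\psi\) such that
\begin{equation}
  \bigvee_{a\in\A'}B^a_*\mu=T_\psi\mu\in\M,
  \label{eq:sup}
\end{equation}
where the left side is the least measure dominating the \(B^a_*\mu\),
\(a\in\A'\). To see this, take the densities of their angular measures with
respect to the sum of these angular measures. Let \(\psi(f)\) be the first
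letter of \(\A'\) whose density is maximal at \(f/\rho(f)\), and define
\(\psi(\zero)\) arbitrarily.

The key step relaxes the invariance in \eqref{eq:completion} to an
inequality.

\begin{lemma}
\label{lem:least}
Let \(\Theta_\varnothing=1\). Then \eqref{eq:main} holds for all \(\phi\) and
\(H\) if and only if some measure \(\nu\) on \(\F^\circ\) satisfies
\begin{equation}
  \Pi_+\nu=\nu_\Theta,\qquad B^a_*\nu\leq\nu,\quad a\in\A.
  \label{eq:sub}
\end{equation}
In that case \eqref{eq:sub} has a least solution \(\mu\). It belongs to
\(\M\), and \(\mu\{F_x>1\}=L(x)\) for every finitely supported \(x\in\F\).
\end{lemma}

\begin{proof}
For a rule \(\phi\), define
\[
  \kappa_\phi(A)=\int\sum_{u\in M_\phi(f)}\one_A(B^uf)\,\nu_\Theta(\dd f),
  \qquad A\in\mathcal B(\F^\circ).
\]
Since \(M_\phi(rf)=M_\phi(f)\), a radial change of variables gives
\[
  \Pi_+\kappa_\phi(A)
  =\E*{\sum_{u\in M_\phi(\Theta):\ \Theta_u>0}
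  \Theta_u^\alpha H_A(B^u\Theta/\Theta_u)},
  \qquad
  H_A(f)=\int_0^\infty\one_A(rf)\,\alpha r^{-\alpha-1}\dd r.
\]
Also \(\nu_\Theta(A)=\E{H_A(\Theta)}\). Hence \eqref{eq:main} for all \(H\)
implies
\begin{equation}
  \Pi_+\kappa_\phi\leq\nu_\Theta.
  \label{eq:kappa}
\end{equation}
Conversely, integrating \(\one_{\{f_\varnothing>1\}}H(f/f_\varnothing)\)
against both sides of \eqref{eq:kappa} gives \eqref{eq:main}.

Let \(\kappa_\phi^n\) be the part of \(\kappa_\phi\) coming from words of
length at most \(n\), so that \(\kappa_\phi^0=0\) and
\(\kappa^n_\phi\uparrow\kappa_\phi\). Write
\(\phi'=(\phi_1,\phi_2,\ldots)\). By \eqref{eq:M}, a letter \(a\) lies in
\(M_\phi(f)\) if and only if \(\phi_0(B^af)=a\). For \(u\neq\varnothing\),
\[
  ua\in M_\phi(f)
  \quad\Longleftrightarrow\quad
  u\in M_{\phi'}(f),\quad f_u=0,\quad\phi_0(B^aB^uf)=a.
\]
Moreover, \(B^{ua}f\neq\zero\) implies \(B^uf\neq\zero\). Therefore
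\begin{equation}
  \kappa_\phi^{n+1}=T_{\phi_0}\bigl(\nu_\Theta+\Pi_0\kappa_{\phi'}^n\bigr),
  \qquad n\geq0.
  \label{eq:recursion}
\end{equation}

Suppose that \(\nu\) solves \eqref{eq:sub}. Then \(T_\psi\nu\leq\nu\) for
every guess \(\psi\), and \(\nu_\Theta+\Pi_0\nu=\nu\). Induction on \(n\) in
\eqref{eq:recursion}, for all rules at once, gives \(\kappa_\phi^n\leq\nu\).
Hence \(\kappa_\phi\leq\nu\). This proves \eqref{eq:kappa}, and also
\begin{equation}
  \nu_\Theta+\Pi_0\kappa_\phi\leq\nu
  \qquad\text{for every rule }\phi.
  \label{eq:minor}
\end{equation}

Now assume \eqref{eq:main}. We first check that \(\nu_\Theta\in\M\). For
\(u=a_1\cdots a_n\neq\varnothing\), let \(E_u\) be the event that
\(\Theta_u>0\) and \(\Theta_{a_1\cdots a_j}=0\) for \(1\leq j<n\). Apply
\eqref{eq:main} with \(H(f)=f_w^\alpha\) and a rule having
\(\phi_{n-j}\equiv a_j\) for \(1\leq j\leq n\). This gives
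\(\E{\one_{E_u}\Theta_{uw}^\alpha}\leq\E{\Theta_w^\alpha}\). If
\(v\neq\varnothing\) and \(\Theta_v>0\), then \(E_u\) occurs for some
non-empty prefix \(u\) of \(v\). Thus
\[
  \E{\Theta_v^\alpha}
  \leq\sum_{v=uw,\ u\neq\varnothing}\E{\Theta_w^\alpha},
\]
and \(\nu_\Theta\{f_v>1\}=\E{\Theta_v^\alpha}\) is finite by induction on
\(|v|\).

Choose finite non-empty sets \(\A_n\uparrow\A\), and define
\[
  \mu_0=\nu_\Theta,\qquad
  \mu_{n+1}=\nu_\Theta+\Pi_0\bigvee_{a\in\A_n}B^a_*\mu_n.
\]
By induction, this is an increasing sequence in \(\M\). We claim that
\begin{equation}
  \mu_n=\nu_\Theta+\Pi_0\kappa^n_{\phi^{(n)}}
  \label{eq:mun}
\end{equation}
for some rule \(\phi^{(n)}\). Any rule will do for \(n=0\). Given
\(\phi^{(n)}\), take the guess \(\psi\) supplied by \eqref{eq:sup} for
\(\mu_n\) and \(\A_n\), and put it in front of \(\phi^{(n)}\). By
\eqref{eq:recursion}, the resulting rule satisfies \eqref{eq:mun} for
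\(n+1\).

If instead we put the constant guess \(a\) in front of \(\phi^{(n)}\), we
obtain a rule \(\phi\) with \(B^a_*\mu_n=\kappa_\phi^{n+1}\). So
\eqref{eq:kappa} gives \(\Pi_+B^a_*\mu_n\leq\nu_\Theta\). Together with the
definition of \(\mu_{n+1}\), this yields
\[
  B^a_*\mu_n\leq\mu_{n+1},\qquad a\in\A_n.
\]
The increasing limit \(\mu=\lim_n\mu_n\) therefore solves \eqref{eq:sub}. It
is homogeneous, and
\[
  \mu\{f_v>1\}=(B^v_*\mu)\{f_\varnothing>1\}\leq\mu\{f_\varnothing>1\}=1,
\]
so \(\mu\in\M\). By \eqref{eq:mun}, and by \eqref{eq:minor} applied to
\(\mu\),
\[
  \mu(A)=\nu_\Theta(A)+\sup_\phi\Pi_0\kappa_\phi(A),
  \qquad A\in\mathcal B(\F^\circ).
\]
In view of \eqref{eq:minor}, \(\mu\) is the least solution. Taking
\(A=\{F_x>1\}\) and integrating radially gives \(\mu\{F_x>1\}=L(x)\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A completion solves \eqref{eq:sub}, so \eqref{eq:main} is necessary by
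Lemma~\ref{lem:least}. From now on assume \eqref{eq:main}, and let \(\mu\) be
the least solution of \eqref{eq:sub}.

\emph{Existence.} Define the defects
\[
  \delta_a=\mu-B^a_*\mu\in\M,
  \qquad
  \delta=\sum_{a\in\A}(I_a)_*\delta_a.
\]
Let \(D:\F\to\F\) place a copy of a field below every child of the root, so
that \((Df)_\varnothing=0\) and \(B^aDf=f\) for all \(a\in\A\). For
\(k\geq0\), put
\begin{equation}
  \nu_k=\mu+\sum_{j=0}^kD^j_*\delta
  +\sum_{u\neq\varnothing}(I_u)_*D^k_*\delta.
  \label{eq:nuk}
\end{equation}
This measure is homogeneous. All its terms other than \(\mu\) are carried by
\(\{f_\varnothing=0\}\), so \(\Pi_+\nu_k=\nu_\Theta\).

For \(a,b\in\A\), the map \(B^bI_{au}\) equals \(I_u\) if \(a=b\) and is
identically \(\zero\) otherwise. In particular, \(B^b_*\delta=\delta_b\).
Since \(B^bD\) is the identity,
\[
  B^b_*\nu_k
  =B^b_*\mu+\delta_b+\sum_{j=0}^{k-1}D^j_*\delta
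  +\sum_{u\in\T}(I_u)_*D^k_*\delta
  =\nu_k.
\]
By \eqref{eq:completion}, every \(\nu_k\) is a completion.

\emph{Parts (i) and (ii).} We have \(F_x\circ B^a=F_{I_ax}\) and
\(F_x\circ I_u=F_{B^ux}\). By Lemma~\ref{lem:least}, \(L\) is finite and
\begin{equation}
  \delta_a\{F_x>1\}=L(x)-L(I_ax)\geq0.
  \label{eq:defect}
\end{equation}
Since \(\nu_0=\mu+\sum_{u\in\T}\sum_{a\in\A}(I_{ua})_*\delta_a\), the right
side of \eqref{eq:bounds} equals \(\ell_{\nu_0}(x)\).

Let \(\nu\) be any completion. Then \(\nu\geq\mu\), which gives the lower
bound in \eqref{eq:bounds}. The measure \(\lambda=\nu-\mu\) is carried by
\(\{f_\varnothing=0\}\) and satisfies \(B^a_*\lambda=\lambda+\delta_a\). If
\(f_\varnothing=0\), then \(F_x(f)=\max_aF_{B^ax}(B^af)\). Hence
\(r(x)=\lambda\{F_x>1\}\) obeys
\begin{equation}
  r(x)\leq\sum_{a\in\A}\bigl(r(B^ax)+\delta_a\{F_{B^ax}>1\}\bigr).
  \label{eq:union}
\end{equation}
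As \(B^ux=\zero\) for all sufficiently long \(u\), finitely many iterations
give
\[
  r(x)\leq\sum_{u\in\T}\sum_{a\in\A}\delta_a\{F_{B^{ua}x}>1\}.
\]
By \eqref{eq:defect}, this is the upper bound in \eqref{eq:bounds}. If
\(|\A|=1\), then \eqref{eq:union} is an equality. Thus
\(\ell_\nu=\ell_{\nu_0}\), and \(\nu=\nu_0\) by \eqref{eq:fdd}.

\emph{Part (iii).} A measure in \(\M\) that vanishes on every set
\(\{f_v>1\}\) is zero, because countably many dilates of these sets cover
\(\F^\circ\). If \eqref{eq:unique} holds, every completion \(\nu\) satisfies
\((\nu-\mu)\{f_v>1\}=1-L(e_v)=0\). Hence \(\nu=\mu\) and \(\ell_\nu=L\).

Suppose that \eqref{eq:unique} fails. Then \(\nu_0\neq\mu\), so
\(\delta\neq0\). Consider the Borel sets
\[
  \Sigma_0=\bigcup_{a\in\A}I_a(\F^\circ),
  \qquad
  \Sigma_j=D^j(\Sigma_0),\quad j\geq1.
\]
Since \(|\A|\geq2\), the set \(D(\F^\circ)\) does not meet \(\Sigma_0\).
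Since \(D\) is injective, the \(\Sigma_j\) are pairwise disjoint. In
\eqref{eq:nuk}, the term \(D^j_*\delta\) is carried by \(\Sigma_j\), and the
last sum is carried by \(\Sigma_0\). So for \(j\geq1\), the restriction of
\(\nu_k-\mu\) to \(\Sigma_j\) is zero if \(k<j\), and is
\(D^j_*\delta\neq0\) if \(k\geq j\). The measures \(\nu_0,\nu_1,\ldots\) are
therefore affinely independent. The set of completions is convex by
\eqref{eq:completion}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hereditary}]
By \eqref{eq:hereditary}, almost surely \(B^u\Theta=\zero\) whenever
\(\Theta_u=0\). The second term of \eqref{eq:L} thus vanishes, and only words
of length one contribute to \eqref{eq:main}. The left side of
\eqref{eq:main} becomes
\[
  \sum_{a\in\A}
  \E*{\Theta_a^\alpha\,(H\one_{\{\phi_0=a\}})(B^a\Theta/\Theta_a)}.
\]
Taking \(\phi_0\) constant gives \eqref{eq:onestep}. Conversely, applying
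\eqref{eq:onestep} to each summand gives \eqref{eq:main}.

Here \eqref{eq:unique} says that \(\E{\Theta_v^\alpha}=1\) for all
\(v\in\T\). It remains to see that it is enough to require this for letters.
If \(\E{\Theta_a^\alpha}=1\), both sides of \eqref{eq:onestep} define
probability laws, so they are equal. With \(H(f)=f_v^\alpha\) and
\eqref{eq:hereditary}, we get
\(\E{\Theta_{av}^\alpha}=\E{\Theta_v^\alpha}\). Induction on the length of
the word finishes the proof.
\end{proof}

The next proof uses weighted composition operators, like the pistons of
de Haan and Pickands \cite{dHP}, together with the following theorem of
Rokhlin \cite{Rokhlin}. Let \(y:(X,m)\to(Y,\sigma)\) be a measure-preserving
map of standard probability spaces, almost all of whose conditional measures
are non-atomic. Then there is an isomorphism modulo null sets from \((X,m)\)
onto \((Y\times[0,1],\sigma\otimes\mathrm{Leb})\) whose first component is
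\(y\). Splitting \(Y\) into sets of finite measure extends this to
\(\sigma\)-finite \(\sigma\).

\begin{proof}[Proof of Theorem~\ref{thm:group}]
Statement (ii) gives (i) by restriction. Statement (iii) gives
\eqref{eq:family}, because \((uv)^{-1}uw=v^{-1}w\), and hence gives (i).

Assume (i). Let \(\sigma\) be the measure on
\(\overline{\mathbb S}=\mathbb S\cup\{\zero\}\) that equals
\(\sigma_{\nu_Z}\) on \(\mathbb S\) and has a unit atom at \(\zero\). Put
\[
  \Omega=\overline{\mathbb S}\times[0,1],\qquad
  m=\sigma\otimes\mathrm{Leb},\qquad z(s,t)=s.
\]
By \eqref{eq:polar} and the invariance of \(\nu_Z\),
\begin{equation}
  \int F(B^az)\,\dd m=\int F(z)\,\dd m=\E{F(Z)},
  \qquad a\in\A,\quad F\in\Hh_\alpha.
  \label{eq:z}
\end{equation}

Fix \(a\in\A\), and put \(q_a(s)=\rho(B^as)\) when \(B^as\neq\zero\). The
remaining set \(\{B^as=\zero\}\) is \(\sigma\)-finite and has positive
measure, since it contains \(\zero\). On that set choose \(q_a\) finite and
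strictly positive, with \(\int_{\{B^as=\zero\}}q_a^\alpha\,\dd\sigma=1\).
Define
\[
  y_a(s)=B^as/q_a(s)\in\overline{\mathbb S}.
\]
Then \(y_a\) maps \(q_a^\alpha\sigma\) to \(\sigma\). At \(\zero\) this holds
by the choice of \(q_a\). For Borel \(C\subset\mathbb S\) it is \eqref{eq:z}
with \(F(f)=\rho(f)^\alpha\one_C(f/\rho(f))\).

Regard \(q_a\) and \(y_a\) as functions on \(\Omega\). The conditional
measures of \(q_a^\alpha m\) given \(y_a\) have Lebesgue measure as a factor,
so they are non-atomic. Rokhlin's theorem gives an isomorphism
\(\tau_a:(\Omega,q_a^\alpha m)\to(\Omega,m)\) with \(z\circ\tau_a=y_a\). On
non-negative measurable functions modulo \(m\)-null sets, define
\(U_a\xi=q_a\cdot(\xi\circ\tau_a)\). Then
\begin{equation}
  U_az_v=z_{av},\qquad v\in\T.
  \label{eq:U}
\end{equation}

The operators \(\xi\mapsto q\cdot(\xi\circ\tau)\), with \(0<q<\infty\) and
\(\tau\) an isomorphism from \((\Omega,q^\alpha m)\) onto \((\Omega,m)\),
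form a group. As \(\G\) is free, \(a\mapsto U_a\) extends to a homomorphism
\(g\mapsto U_g\) into this group. Put \(\widetilde z_g=U_gz_\varnothing\). By
\eqref{eq:U}, \(\widetilde z_v=z_v\) for \(v\in\T\). Since
\(\widetilde z_{hg}=U_h\widetilde z_g\), a change of variables gives
\begin{equation}
  \int F\bigl((\widetilde z_{hg})_{g\in\G}\bigr)\,\dd m
  =\int F(\widetilde z)\,\dd m,\qquad h\in\G,
  \label{eq:Ginv}
\end{equation}
for every non-negative measurable \(\alpha\)-homogeneous \(F\) on
\([0,\infty)^\G\) with \(F(\zero)=0\). Let \(\widetilde\eta\) be the
max-stable field with spectral functions \(\widetilde z_g\), that is,
\[
  -\log\Pp\{\widetilde\eta_g\leq x_g,\ g\in K\}
  =\int\max_{g\in K}(\widetilde z_g/x_g)^\alpha\,\dd m
\]
for finite \(K\subset\G\). By \eqref{eq:z} and \eqref{eq:Ginv}, it satisfies
(ii).

Its spectral tail field \(\Xi\) at the identity has the law of
\(\widetilde z/\widetilde z_\varnothing\) under
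\(\widetilde z_\varnothing^\alpha m\). For \(u\in\T\) and \(H\in\Hh\), apply
\eqref{eq:Ginv} with \(h=u\) and
\(F(f)=f_\varnothing^\alpha H((f_{u^{-1}v}/f_\varnothing)_{v\in\T})\). This
gives
\[
  \int z_u^\alpha H(z/z_u)\,\dd m
  =\E*{H\bigl((\Xi_{u^{-1}v})_{v\in\T}\bigr)}.
\]
By \eqref{eq:z}, the left side is \(\E{H(\Theta^{[u]})}\), which proves
\eqref{eq:Xi}.
\end{proof}

For the last proof we use the real case of Verblunsky's theorem and the
Szeg\H{o} recursion \cite[Sections~1.5 and~1.7]{Simon}. Given
\(\beta_0,\beta_1,\ldots\in(-1,1)\), there is a conjugation-invariant
probability measure on the unit circle whose monic orthogonal polynomials
satisfy
\begin{equation}
  \Phi_0=1,\qquad
  \Phi_{j+1}(z)=z\Phi_j(z)+\beta_jz^j\Phi_j(1/z),
  \label{eq:szego}
\end{equation}
and the squared \(L^2\)-norm of \(\Phi_j\) is \(\prod_{i<j}(1-\beta_i^2)\).
In Step~3 we make the coefficients of a polynomial integral one at a time.
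This is a classical way of producing small integer polynomials; compare
\cite{Fekete}.

\begin{proof}[Proof of Theorem~\ref{thm:zeroone}]
\emph{Part (i).} Identify \(\T\) with \(\mathbb N_0\). Under the equivalent
probability \(Z_0\,\dd\Pp\), the field \(Z/Z_0\) has the law of the lognormal
representer built from \(W-W_0\). So we may assume that \(W_0=0\).

Let \(\mathcal H\) be the closed span of the \(W_n\) in \(L^2(\Pp)\). The
increments \(X_j=W_{j+1}-W_j\) are stationary, so \(VX_j=X_{j+1}\) defines a
linear isometry of \(\mathcal H\).

Suppose that \(V\) fixes a unit vector \(k\). Then
\(\langle k,X_j\rangle\) is a constant \(c\), and \(c\neq0\) because the
\(X_j\) span \(\mathcal H\). Hence \(\Var(W_n)\geq c^2n^2\) and
\[
  \sum_n\E{Z_n^{1/2}}=\sum_ne^{-\Var(W_n)/8}<\infty.
\]
Thus \(S^+(Z)<\infty\) almost surely.

Otherwise the range of \(\mathrm{Id}-V^*\) is dense, and so it contains an
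orthonormal basis \((h_i)\) of \(\mathcal H\). The \(h_i\) are independent
standard normal variables, and
\(W_n=\sum_i\langle h_i,W_n\rangle h_i\). If \(h_i=(\mathrm{Id}-V^*)k_i\),
then \(\langle h_i,W_n\rangle=\langle k_i,X_0-X_n\rangle\) is bounded in
\(n\). Deleting finitely many terms of the expansion therefore changes
\((W_n)\) by an almost surely bounded sequence, which does not affect the
convergence of \(\sum_nZ_n\). Kolmogorov's zero--one law now applies.

\emph{Part (ii).} In view of \cite[Lemma~3.2]{HN}, we may assume that
\(|\A|=d+1\) with \(1\leq d<\infty\). The construction depends on an integer
\(N\geq1\) and a real number \(s\geq0\).

\emph{Step 1: a stationary sequence.} Take \(\beta_j=\sqrt3/2\) for all \(j\)
in \eqref{eq:szego}. Each \(\Phi_j\) is then monic of degree \(j\), has
non-negative coefficients, and has \(L^2\)-norm \(2^{-j}\). Let
\((X_j)_{j\geq0}\) be a real centred stationary Gaussian sequence whose
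spectral measure is \(N^{-2}\) times the corresponding probability measure.
For a real polynomial \(P=\sum_jn_jz^j\), put
\[
  X(P)=\sum_jn_jX_j,\qquad\|P\|^2=\Var(X(P)).
\]
Stationarity gives \(\|zP\|=\|P\|\). With \(N_j=2^jN\), the variables
\(\gamma_j=N_jX(\Phi_j)\) are independent and standard normal. If
\(P=\sum_{j=0}^mt_j\Phi_j\), then
\begin{equation}
  \exp\left\{X(P)-\frac{\|P\|^2}2\right\}
  =\prod_{j=0}^m
  \exp\left\{\frac{\gamma_jt_j}{N_j}-\frac{t_j^2}{2N_j^2}\right\}.
  \label{eq:product}
\end{equation}

\emph{Step 2: the field.} Fix a letter \(a\). Every word has a unique
expression
\[
  v=a^{n_0}b_1a^{n_1}\cdots b_ma^{n_m},
  \qquad m,n_j\in\mathbb N_0,\quad b_j\in\A\setminus\{a\}.
\]
Put \(m(v)=m\) and \(P_v=\sum_{j=0}^mn_jz^j\). Then
\begin{equation}
  m(uv)=m(u)+m(v),\qquad P_{uv}=P_u+z^{m(u)}P_v.
  \label{eq:cocycle}
\end{equation}
Let \(G\) be standard normal, and let \((R_m)_{m\geq0}\) be a random walk
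from zero with standard normal steps. Take \(X\), \(G\) and \(R\)
independent. With \(\theta=\sqrt{\log2}\), set
\[
  W_v=X(P_v)+\theta\,m(v)\,G+\sqrt{2s}\,R_{m(v)}.
\]
The variogram of \(W\) is
\[
  \Gamma(v,w)=\|P_v-P_w\|^2+\theta^2\bigl(m(v)-m(w)\bigr)^2
  +2s\,|m(v)-m(w)|.
\]
By \eqref{eq:cocycle}, \(\Gamma(uv,uw)=\Gamma(v,w)\). So the representer
\eqref{eq:lognormal} is branch-BR stationary.

Let \(\mathcal P_m\) be the set of polynomials of degree at most \(m\) with
coefficients in \(\mathbb N_0\). Each \(P\in\mathcal P_m\) equals \(P_v\) for
exactly \(d^m\) words with \(m(v)=m\). Therefore
\begin{equation}
  S^+(Z)=\sum_{m\geq0}d^mY_m
  \exp\left\{\theta mG-\frac{\theta^2m^2}2+\sqrt{2s}\,R_m-sm\right\},
  \qquad
  Y_m=\sum_{P\in\mathcal P_m}e^{X(P)-\|P\|^2/2}.
  \label{eq:series}
\end{equation}

\emph{Step 3: counting polynomials.} We show that
\begin{equation}
  \prod_{j=0}^m\bigl(N_je^{-|\gamma_j|-1/2}\bigr)
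  \leq Y_m\leq
  \prod_{j=0}^m\bigl(4N_je^{\gamma_j^2/2}\bigr).
  \label{eq:Y}
\end{equation}
The coefficient of \(z^j\) in \(P=\sum_{i=0}^mt_i\Phi_i\) is \(t_j\) plus a
linear function of \(t_{j+1},\ldots,t_m\). Thus \(P\) has integer
coefficients if and only if, for \(j=m,\ldots,0\), the number \(t_j\) lies in
a coset of \(\mathbb Z\) determined by \(t_{j+1},\ldots,t_m\).

Each coset has exactly \(N_j\) points in \([0,N_j)\). Choosing every \(t_j\)
in this interval gives \(\prod_jN_j\) distinct integer polynomials. They lie
in \(\mathcal P_m\), because the \(\Phi_j\) have non-negative coefficients.
For each of them, the \(j\)-th factor in \eqref{eq:product} is at least
\(e^{-|\gamma_j|-1/2}\). This proves the lower bound.

For the upper bound, enlarge the sum to all integer polynomials of degree at
most \(m\). The sum of a non-negative unimodal function over a coset of
\(\mathbb Z\) is at most its maximum plus its integral. So for every
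\(c\in\mathbb R\),
\[
  \sum_{t\in c+\mathbb Z}
  \exp\left\{\frac{\gamma_jt}{N_j}-\frac{t^2}{2N_j^2}\right\}
  \leq e^{\gamma_j^2/2}\bigl(1+\sqrt{2\pi}\,N_j\bigr)
  \leq4N_je^{\gamma_j^2/2}.
\]
Summing \eqref{eq:product} over \(t_0\), then over \(t_1\), and so on,
completes the proof of \eqref{eq:Y}.

\emph{Step 4: the threshold.} The choice of \(\theta\) gives
\[
  \sum_{j=0}^m\log N_j=\frac{\theta^2m^2}2+m\log(\sqrt2N)+\log N.
\]
Define
\[
  J=\limsup_{m\to\infty}\frac1m
  \left\{\log(d^mY_m)-\frac{\theta^2m^2}2\right\}.
\]
By \eqref{eq:Y} and the strong law of large numbers,
\begin{equation}
  \bigl|J-\log(\sqrt2\,dN)\bigr|\leq2\qquad\text{almost surely},
  \label{eq:J}
\end{equation}
since both \(\log4+1/2\) and \(\E{|\gamma_0|}+1/2\) are less than \(2\). The
variable \(J\) is a function of \(X\). It is thus independent of \(G\) and
does not depend on \(s\).

Since \(R_m/m\to0\) almost surely, the root test shows that the series
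\eqref{eq:series} converges when \(J+\theta G<s\) and diverges when
\(J+\theta G>s\). The law of \(J+\theta G\) has no atoms, so
\[
  \Pp\{S^+(Z)<\infty\}=\Pp\{J+\theta G<s\}.
\]
The right side is continuous in \(s\) and tends to one as \(s\to\infty\). By
\eqref{eq:J}, we can fix \(N\) so large that its value at \(s=0\) is less
than \(p\). It then equals \(p\) for some \(s>0\).
\end{proof}

\end{document}
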